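\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp tail approximation for the generalized maximum mean discrepancy with any number of samples}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Balogoun, Nkiet and Ogouyandjou found the null limit law of their kernel $k$-sample statistic for fixed $k$ and proportional sample sizes. We remove both restrictions and replace weak convergence by a finite-sample bound on the relative error of tail probabilities, with constants that do not depend on $k$ or on the sample sizes. For $k$ samples of equal size and $n$ observations in all, the relative error at $x$ standard deviations is $O((1+x^3)\sqrt k/n)$ under a mild rank condition. We also give lower bounds for the rate and for the range of validity, and a necessary and sufficient condition on the sample sizes for the approximation to hold.

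\section{Introduction}
\noindent Deciding whether $k$ samples come from a single distribution is a classical testing problem, and kernel methods make it tractable for general data. Gretton et al (2012) treated two samples by means of the maximum mean discrepancy (MMD). Balogoun et al (2018) combined the pairwise discrepancies into a statistic $\widehat T_n$ for $k$ samples. Their main theorem says that, for a bounded kernel, fixed $k$ and sample proportions with limits in $]0,1[$, the null law of $n\widehat T_n$ converges to that of a Gaussian quadratic form. Related limit laws are due to Zhang et al (2024) for fixed $k$, and to Wei et al (2026) for non-proportional sample sizes. Zhan and Hart (2014) studied a different statistic for many small univariate samples.

Quantitative results concern mostly one or two samples. For degenerate $U$-statistics, Bentkus and G\"otze (1999) obtained an absolute error $O(1/n)$ when enough eigenvalues are nonzero. Liu et al (2026) found the optimal rates under three moments, and Huang et al (2023) gave slower but dimension-free rates. Small $p$-values call for relative errors, which Osipov (1978) studied for norms of sums in a Hilbert space. Building on Drton et al (2020), Kim (2021) showed that the relative error for the two-sample MMD vanishes for $x=o(n^\theta)$. He needs a moment condition on the eigenfunctions and, in infinite rank, an exponent $\theta<1/3$ tied to the decay of the eigenvalues. He also treated the maximum of pairwise MMDs for growing $k$. The closest result to ours is that of Fang et al (2023). For quadratic forms of an i.i.d.\ sum in finite dimension at least five, it gives a relative error $O((1+x^3)/n)$ on our scale, with a constant that depends on the dimension.

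In this paper we let $k$ and the sample sizes be arbitrary. Let $\sigma_n^2$ be the null variance of $n\widehat T_n$, and let $S_n$ be the finite-sample version (\ref{Sn}) of the limit of Balogoun et al (2018). For equal sample sizes, and under a rank condition met by characteristic kernels, our theorem reads
\[
\frac{\Pr(n\widehat T_n>x\sigma_n)}{\Pr(S_n>x\sigma_n)}=1+O\Big((1+x^3)\frac{\sqrt k}{n}\Big),\qquad 0\le x\le c\,(n/\sqrt k)^{1/3},
\]
uniformly in $2\le k\le n/2$. It thus joins the rate $1/n$ of the chi-square regime to Cram\'er's rate $n^{-1/2}$ for samples of size two. No smoothness of the distribution, and no condition on the eigenfunctions or on the decay of the eigenvalues, is required. Section 2 fixes notation, and Section 3 describes the statistic and its Gaussian counterpart. The main theorem is proved in Section 4, and its sharpness is examined in Section 5.

\section{Notation and preliminaries}
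\noindent Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $K$ and measurable feature map $\Phi$. We observe $k\ge2$ independent samples of sizes $2\le n_1\le\dots\le n_k$, and put $n=\sum_jn_j$ and $P_j=n_j/n$. The null hypothesis is in force throughout: all observations have the law $\mathbb P$ of a variable $X$.

Let $\xi=\Phi(X)-\E\Phi(X)$, let $\Sigma$ be its covariance operator, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. They are also the eigenvalues of the centered kernel $\widetilde K(X,X')=\langle\xi,\xi'\rangle$, where a prime marks an independent copy. We use two assumptions.

\bigskip
$(\mathscr A)$: $K$ is bounded and $\lambda_1>0$.\qquad\qquad $(\mathscr B)$: $\lambda_{36}>0$.
\bigskip

\noindent The first one is always assumed (if $\lambda_1=0$ the statistic vanishes), and we rescale $K$ so that $\|\xi\|\le1$. The second one is needed only for the sharp rate, and the number 36 has not been optimized. It holds whenever $K$ is characteristic and $\mathbb P$ does not consist of finitely many atoms. Indeed, if $\Sigma$ had finite rank, some bounded $f\ne0$ would satisfy $\E f(X)=0$ and $\E f(X)\xi=0$, and $(1+tf)\mathbb P$ would have the same mean element as $\mathbb P$.

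The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and $\mathbb P$. For a matrix $B$, we write $\|B\|_F$ for the Frobenius norm and $|B|_1=\max_a\sum_b|B_{ab}|$.

Let $B$ be symmetric with zero diagonal, let $\zeta_a$ be independent centered vectors with $\|\zeta_a\|\le2$, and put $Q_B(\zeta)=\frac12\sum_{a,b}B_{ab}\langle\zeta_a,\zeta_b\rangle$. Then
\begin{equation}\label{HW}
\E e^{\theta Q_B(\zeta)}\le\exp(C\theta^2\|B\|_F^2)\qquad\text{if }|\theta|\,|B|_1\le c .
\end{equation}
The proof is that of the Hanson--Wright inequality (Rudelson and Vershynin, 2013). Decoupling and symmetrization bound the left side by $\E\exp(8\theta\sum B_{ab}\langle\zeta_a,\zeta'_b\rangle Y_aY'_b)$, with independent standard normal $Y_a,Y_b'$. Given $\zeta,\zeta'$, this equals $\prod_i(1-64\theta^2s_i^2)^{-1/2}$, where the singular values $s_i$ satisfy $s_i\le4|B|_1$ and $\sum s_i^2\le16\|B\|_F^2$.

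\section{The generalized maximum mean discrepancy statistic}
\subsection{The statistic as a quadratic form}
\noindent The statistic of Balogoun et al (2018) is $\widehat T_n=\sum_j\sum_{j'\ne j}P_{j'}\widehat\Gamma_{jj'}$, where $\widehat\Gamma_{jj'}$ is the usual unbiased estimator of the squared MMD between samples $j$ and $j'$. Numbering the pooled observations, we get $\widehat T_n=\sum_{a,b}v_{ab}K(X_a,X_b)$ with $v_{aa}=0$ and
\begin{equation}\label{v}
v_{ab}=\begin{cases}\dfrac{1+(k-2)P_j}{n_j(n_j-1)}&\text{if $a\ne b$ are both in sample $j$},\\[3mm]
-\dfrac1n\Big(\dfrac1{n_j}+\dfrac1{n_{j'}}\Big)&\text{if $a,b$ are in samples $j\ne j'$.}\end{cases}
\end{equation}
The rows of this matrix sum to zero, so $K$ may be replaced by $\widetilde K$. Hence
\[
Q:=n\widehat T_n/\sigma_n=Q_W(\xi_1,\dots,\xi_n),\qquad W=(w_{ab})=(\gamma v_{ab}),\quad\gamma=2n/\sigma_n ,
\]
where $\sigma_n^2=2n^2\sum v_{ab}^2\sum\lambda_p^2$. The sample sizes enter our bounds through
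\[
k_*=\sum_{j=1}^k(n_1/n_j)^2\in[1,k],\qquad\beta=k_*^{-1/2},\qquad\eps=\frac1{n_1\sqrt{k_*}} .
\]
For equal sizes, $k_*=k$ and $\eps=\sqrt k/n$. From (\ref{v}), $k/n\le1/n_1$ and $k^3/n^2\le\sum n_j^{-2}$, we obtain $\sum v_{ab}^2\asymp\sum n_j^{-2}$, and then
\begin{equation}\label{W}
\gamma\asymp\beta n_1,\qquad\|W\|_F\asymp1,\qquad|W|_1\lesssim\beta,\qquad\max|w_{ab}|\lesssim\eps .
\end{equation}

\subsection{The Gaussian counterpart}
\noindent Replacing the $\xi_a$ by Gaussian vectors with covariance $\Sigma$ turns $n\widehat T_n$ into
\begin{equation}\label{Sn}
S_n=\sum_{p\ge1}\lambda_p\sum_{j=1}^k\Big\{(P_j^{-1}+k-2)(Y_{p,j}^2-V_{p,j})-2\sum_{j'\ne j}\Big(\frac{P_{j'}}{P_j}\Big)^{1/2}Y_{p,j}Y_{p,j'}\Big\},
\end{equation}
where $Y_{p,j}\sim\mathcal N(0,1)$ and $(n_j-1)V_{p,j}\sim\chi^2_{n_j-1}$ are all independent. The limit of Balogoun et al (2018) is (\ref{Sn}) with $V_{p,j}$ replaced by 1 and $P_j$ by its limit. Put $G=S_n/\sigma_n$ and $\Fb(x)=\Pr(G>x)$.

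Let $\mu_i$ be the eigenvalues of $A=W\otimes\Sigma$, the largest being $\mu=\mu_1$. Then $G$ has the law of $\frac12\sum\mu_i(Y_i^2-1)$, and $\sum\mu_i^2=2$. The matrix $W$ is positive semidefinite on vectors that are constant within samples, and its other eigenvalues are the negatives of the within-sample entries. Testing it on the indicator of each sample therefore gives $\|A\|=\mu\asymp\beta$.

Let $\Lambda(s)=\log\E e^{sG}$. For $x\ge0$, let $s\in[0,1/\mu[$ be the saddle point, defined by
\[
x=\Lambda'(s)=\frac12\sum_i\frac{s\mu_i^2}{1-s\mu_i},
\]
and let $s=0$ for $x<0$. Our error term is
\[
\Delta=\eps(1+y)^3,\qquad y=\frac s{1-s\mu}.
\]
For $x\ge0$ the saddle point equation gives $s/2\le x\le y\le2x/(\iota\mu^2)$, where $\iota$ is the multiplicity of $\mu$. It follows that $y\le4x$ if $x\le1/(4\mu)$, and that $1+y\lesssim(1+x)^3$ always. For equal sizes, $\iota\ge k-1$. Consequently, for $x\ge0$,
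\begin{equation}\label{explicit}
\Delta\asymp\eps(1+x^3)\quad\text{if the sizes are equal, or if $x\le c\sqrt{k_*}$, or if $k_*=O(1)$.}
\end{equation}
The proofs use the further notation
\[
h=1+s,\qquad R=\frac1{1-s\mu},\qquad s'=s+\frac h{6R},\qquad\mathcal M=e^{\Lambda(s)-sx}.
\]
One has $h\mu<3$, $h\beta\lesssim1$, $\Delta\asymp\eps h^3R^3$, $x\le hR$ and $1-s'\mu\ge1/(2R)$.

\begin{lem}\label{gauss}
For all real $x$ and $0<\delta\le1$:

(a) $\mathcal M\lesssim hR\,\Fb(x)$, and hence $\Fb(x)\gtrsim e^{-2h^2R}$;

(b) $\E\min(1,e^{s'(G-x)})\lesssim R\,\Fb(x)$;

(c) $\Pr(|G-x|\le\delta/h)\lesssim\delta^{1/2}\,\Fb(x)$.
\end{lem}
\noindent\textit{Proof.} Consider the variables $Z=\frac12\sum\nu_i(Y_i^2-1)$ with $\sum\nu_i^2=2$. Their laws form a tight family. Its limit points have the same form, plus an independent normal term, and have variance one, so their supports contain $[-2^{-1/2},2^{-1/2}]$. By compactness, $Z$ falls in each of $]0.5,0.6[$ and $]-0.6,-0.5[$ with probability at least $c$. The law of $Z$ is self-decomposable, and all such laws are unimodal (Yamazato, 1978). Its density is therefore at least $c$ on $[-\frac12,\frac12]$. If $\max|\nu_i|\le\frac12$, the density is also bounded above, since $|\E e^{itZ}|\le(1+t^2/4)^{-2}$.

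Let $x\ge0$. Under the law tilted by $e^{sG}$ we have $G-x=\tilde\sigma Z$, with $\tilde\sigma\nu_i=\mu_i/(1-s\mu_i)$. Thus $\frac12\le\tilde\sigma\le R$ and $|\nu_i|\le\mu R/\tilde\sigma$. Hence
\[
\Fb(x)=\mathcal M\,\E[e^{-s\tilde\sigma Z};Z>0]\gtrsim\mathcal M/(h\tilde\sigma),
\]
which gives (a). The left side of (b) is at most $\Fb(x)+\mathcal M\,\E e^{-a|Z|}$, with $a=h\tilde\sigma/(6R)$. We have $\E e^{-a|Z|}\lesssim1/a$: this is trivial if $a<1$, and otherwise $|\nu_i|\le\frac12$. This proves (b).

If $h\mu\le\frac18$, then $|\nu_i|\le\frac12$ and the left side of (c) is $O(\mathcal M\delta/(h\tilde\sigma))$. Otherwise, condition on $Y_2,Y_3,\dots$ and use $\Pr(|Y_1^2-v|\le16\delta)\lesssim\delta^{1/2}\Pr(Y_1^2>v)$, valid for all real $v$. For $x<0$, we have $\Fb(x)\ge\Fb(0)\gtrsim1$, so (a) and (b) are trivial, and (c) is proved as above without tilting.\hfill$\Box$

\section{Approximation of the null distribution}

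\begin{thm}\label{main}
Assume $(\mathscr A)$. There are constants $c,C>0$, depending only on $K$ and $\mathbb P$, such that for all $k\ge2$, all sample sizes $n_j\ge2$ and all real $x$ with $\Delta\le c$,
\[
\left|\frac{\Pr(n\widehat T_n>x\sigma_n)}{\Pr(S_n>x\sigma_n)}-1\right|\le
\begin{cases}C\Delta&\text{if $(\mathscr B)$ holds,}\\ C\Delta^{1/17}&\text{in all cases.}\end{cases}
\]
\end{thm}
\noindent\textit{Proof.} Steps 1 to 3 combine Lindeberg's replacement method with an approximate Stein identity to handle smooth test functions. Steps 4 to 7 remove the smoothing at no cost in the rate. We take $\Delta$ as small as needed.

\step{Step 1: an interpolation with bounded variables.}
For an integer $d\ge0$, split each index into $2^d$ copies, and let $W_d$ be the tensor product of $W$ with the $2^d\times2^d$ matrix whose entries all equal $2^{-d}$. It has zero diagonal and the same nonzero eigenvalues as $W$. It satisfies the matrix bounds in (\ref{W}) with $\eps_d=2^{-d}\eps$ in place of $\eps$.

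Let $\pi_0$ and $\pi_1$ be the laws of $\xi$ and $(\xi+\xi')/\sqrt2$, and let $\pi_u=(1-u)\pi_0+u\pi_1$. For $\tau=d+u$ with $0\le u\le1$, put $Q_\tau=Q_{W_d}(\zeta)$, where the $\zeta_a$ are i.i.d.\ with law $\pi_u$. At integers the two definitions agree in law. The variable $Q_d$ is the statistic $Q_0$ with each $\xi_a$ replaced by a normalized sum of $2^d$ copies, so $Q_d\to G$ in law by the central limit theorem in $\mathcal H$.

Fix $\tau$, and write $W,A,Q$ for $W_d,W_d\otimes\Sigma,Q_\tau$. Put
\[
\Delta_d=2^{-d}\Delta,\qquad N=h^2R\,\Delta_d^{-1/2},\qquad L_a=\sum_bw_{ab}\zeta_b,\qquad r_a^2=\sum_bw_{ab}^2 .
\]
Then $N^3\gtrsim1/\eps_d$, the ratio $N/(h^2R)$ is large, $r_a^2\lesssim\beta\eps_d$ and $\sum r_a^2\asymp1$.

Below, $\eta,\eta_0,\eta_1,\eta_2$ are vectors of norm at most 2. The symbol $\mix$ denotes integration over them against a signed measure that depends only on $u$ and has total variation $O(1)$. Let $\zeta^b$ be $\zeta$ with $\zeta_b$ replaced by $\eta_0$, and let $Q^b=Q_W(\zeta^b)$. Note that $|Q^b-Q|\lesssim\beta\lesssim1/h$. Put
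\[
\ell_a=\langle\eta,L_a\rangle,\quad\bar\ell_a=\max_{\eta'\in\{\eta,\eta_1,\eta_2\}}|\langle\eta',L_a\rangle|\lesssim\beta,\quad\Gamma=\sum_a\bar\ell_a^{\,4},\quad\Xi=R^2\eps_d+\Gamma/\beta .
\]
By Hoeffding's inequality, $\Pr(\bar\ell_a>v)\le6e^{-cv^2/r_a^2}$. Hence
\begin{equation}\label{hoef}
\|\Gamma\|_{L^2}\lesssim\beta\eps_d,\qquad
\Pr\big(\max_a\bar\ell_a^{\,2}>\beta\eps_dN\big)\lesssim\sum_a\frac{r_a^2}{\beta\eps_d}e^{-c_1N}\lesssim\eps_d^{-2}e^{-c_1N}.
\end{equation}

\step{Step 2: an exact expansion.}
Let $\mathcal K(v)$ be the operator that multiplies the eigenspace of $A$ for $\mu_i$ by $\operatorname{sgn}(v)e^{-v/\mu_i}\mathbf 1\{v\mu_i>0\}$, so that $\|\mathcal K(v)\|\le e^{-|v|/\mu}$. For a smooth function $\mathbf V$ of a real variable $q$, with values in $\mathcal H^{n2^d}$ and derivatives $O(1+e^{sq})$, define
\[
\mathcal R\mathbf V(q)=\mathbf V(q)+\int\mathcal K(v)\mathbf V'(q+v)\,dv .
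\]
Integration by parts shows that $\mathbf U=\mathcal R\mathbf V$ solves $\mathbf U-A\mathbf U'=\mathbf V$. For $z=s+it$, the map $\mathcal R$ acts on $e^{zq}\mathbf V_0$ as $(\mathrm{Id}-zA)^{-1}$, whose norm is at most $R_z:=\min(R,|z|/|t|)$.

For smooth $\varphi:\mathcal H\to\mathcal H$, Taylor's formula at 0, applied to both terms on the left, gives
\[
\E\langle\zeta_b,\varphi(\zeta_b)\rangle-\E\operatorname{tr}\big(\Sigma\nabla\varphi(\zeta_b)\big)=\mix\,\langle\eta_1,\nabla^2\varphi(\eta_0)[\eta_1,\eta_2]\rangle .
\]
Let $\mathbf V=\mathbf V(\zeta,q)$ be polynomial in $\zeta$, and apply this to $\mathbf U_b(\zeta,Q)$ as a function of $\zeta_b$. The derivative in direction $\eta_i$ is $D_b^i=\langle\eta_i,\nabla_b\rangle+\langle\eta_i,L_b\rangle\partial_q$. Summing over $b$ and using $\sum_b\langle\Sigma L_b,\partial_q\mathbf U_b\rangle=\langle\zeta,A\partial_q\mathbf U\rangle$, we get
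\begin{equation}\label{stein}
\E\langle\zeta,\mathbf V(\zeta,Q)\rangle=\E\sum_b\operatorname{tr}(\Sigma\nabla_b\mathbf U_b)(\zeta,Q)+\mix\sum_b\E\big[D^1_bD^2_b\langle\eta_1,\mathbf U_b\rangle\big](\zeta^b,Q^b).
\end{equation}

Let $\phi_a=(w_{ba}\eta)_b$, so that $\langle\zeta,\phi_a\rangle=\ell_a$. For a scalar function $f$, put
\begin{gather*}
\mathcal F(q)=f(q)\mathrm{Id}+\int\mathcal K(v)f'(q+v)\,dv,\\
m_{ba}=\langle\eta_1,(\mathcal F\phi_a)_b\rangle,\qquad f_a=\langle(\mathrm{Id}\otimes\Sigma)\phi_a,\mathcal F\phi_a\rangle .
\end{gather*}
The matrix $m$ is the product of a matrix of operator norm at most $4\|\mathcal F\|$ with $W$. Hence $\|m\|\lesssim\beta\|\mathcal F\|$ and $\|m\|_F\lesssim\|\mathcal F\|$. Also $|f_a|\lesssim r_a^2\|\mathcal F\|$, and the same bounds hold for derivatives in $q$. For $j\in\{2,3\}$ and $\mathbf V=f(q)\sum_a\ell_a^j\phi_a$, identity (\ref{stein}) becomes
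\begin{equation}\label{stein2}
\E\Big[f(Q)\sum_a\ell_a^{j+1}\Big]=j\,\E\sum_af_a(Q)\ell_a^{j-1}+\mix\sum_b\E\,\Pi_{b,j}(\zeta^b,Q^b),
\end{equation}
where $\Pi_{b,j}=D_b^1D_b^2\sum_am_{ba}\ell_a^j$.

Suppose that $\|\mathcal F^{(i)}(q)\|\le\Theta H^i$ for $0\le i\le2$ at some point $q$. We claim that
\begin{equation}\label{alg}
\sum_b|\Pi_{b,j}(\zeta^b,q)|\lesssim\Theta\,(1+H\beta)^2\,(\eps_d+\max_a\bar\ell_a)^{j-2}\,(\eps_d+H^2\beta\Gamma).
\end{equation}
Passing from $\zeta$ to $\zeta^b$ leaves $L_b$ unchanged and changes $\ell_a$ by $O(|w_{ab}|)$. So, with $\bar m_{ba}=\sum_{i\le2}H^{-i}|m_{ba}^{(i)}|$,
\begin{align}
\Pi_{b,2}(\zeta^b,q)={}&2\langle\eta,\eta_1\rangle\langle\eta,\eta_2\rangle\sum_am_{ba}w_{ab}^2+\langle\eta_1,L_b\rangle\langle\eta_2,L_b\rangle\sum_am''_{ba}\ell_a^2\nonumber\\
&+O\Big((H\bar\ell_b+H^2\bar\ell_b^{\,2})\sum_a\bar m_{ba}|w_{ab}|(\bar\ell_a+|w_{ab}|)\Big).\label{three}
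\end{align}
Sum the absolute values over $b$. The second term contributes at most $\|m''\|\Gamma$. For the other two, use Cauchy--Schwarz with
\[
\|\bar m\|_F\lesssim\Theta,\qquad\sum_{a,b}w_{ab}^4\lesssim\eps_d^2,\qquad\sum_{a,b}w_{ab}^2\bar\ell_a^{\,2}\bar\ell_b^{\,2}\le\sum_ar_a^2\bar\ell_a^{\,4}\lesssim\beta\eps_d\Gamma .
\]
This proves (\ref{alg}) for $j=2$. For $j=3$, each summand has one more factor $O(\bar\ell_a+|w_{ab}|)$, and the same argument applies.

Now let $g$ be a smooth test function. Write $Q=Q_{-b}+\langle\zeta_b,L_b\rangle$. Then
\[
\partial_\tau\E g(Q)=\sum_b\int\E\,g(Q_{-b}+\ell_b)\,(\pi_1-\pi_0)(d\eta).
\]
Expand in $\ell_b$ to third order, with integral remainder. The terms of order at most two cancel, because $\pi_0$ and $\pi_1$ have the same mean and covariance. In the cubic term, replace $g'''(Q_{-b})$ by $g'''(Q)$, again with integral remainder. Treat $\E[g'''(Q)\sum\ell_a^3]$ by (\ref{stein2}) with $f=g'''$ and $j=2$. Treat the resulting term $\E\sum f_a(Q)\ell_a$ by (\ref{stein}) with $\mathbf U=\mathcal R\sum_af_a\phi_a$, for which the trace term vanishes. The outcome is that
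\begin{equation}\label{exp}
\partial_\tau\E g(Q)\ \text{ is a sum of three terms of the form }\ \mix\sum_b\E\,\Pi^g_b(\zeta^b,Q^b),
\end{equation}
where $\Pi_b^g$ is, respectively,
\[
g^{(4)}(q)\,\ell_b^3\langle\eta_1,L_b\rangle,\qquad\Pi_{b,2},\qquad\langle\eta_1,L_b\rangle\langle\eta_2,L_b\rangle\langle\eta_1,\mathbf U_b''(q)\rangle .
\]
Each $\Pi_b^g$ is linear in $g$, has degree at most four in $\zeta$, and satisfies $\partial_q\Pi_b^g=\Pi_b^{g'}$. Note also that $\|\sum f_a\phi_a\|\lesssim\beta(\beta\eps_d)^{1/2}\|\mathcal F\|$, and likewise for derivatives.

Suppose that, at a point $q$,
\begin{equation}\label{hyp}
|g^{(4)}|\lesssim\Theta H^4,\quad\|\mathcal F^{(i)}\|\lesssim\Theta H^{3+i}\ (i\le2),\quad\|\mathbf U''\|\lesssim\Theta H^5R\beta(\beta\eps_d)^{1/2}.
\end{equation}
Then $\sum_b|\Pi_b^g(\zeta^b,q)|$ is $O(\Theta H^4\beta\,\Xi)$ for the first type and $O(\Theta H^5\beta^2\Xi)$ for the third. Together with (\ref{alg}), this gives for all three types
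\begin{equation}\label{size}
\sum_b|\Pi_b^g(\zeta^b,q)|\lesssim\Theta H^3(1+H\beta)^4\,\Xi .
\end{equation}
To pass from a common point $q$ to the points $Q^b$, we use
\begin{equation}\label{shift}
\sum_b|\Pi_b(\zeta^b,Q^b)|\le\sum_b|\Pi_b(\zeta^b,Q)|+\int_{|v|\le C/h}\sum_b|\partial_q\Pi_b(\zeta^b,Q+v)|\,dv .
\end{equation}

\step{Step 3: weighted moments and smooth test functions.}
Let $c_0=c_1/8$. A \emph{weight} is a function $\omega(q)=(1+e^{\kappa-\alpha q})^{-1}$ with $0\le\alpha\le s'$ and $\kappa\le c_0N$. It satisfies $|\omega^{(i)}|\lesssim h^i\omega$ and $\omega(q+v)\le e^{s'\max(v,0)}\omega(q)$. Hence
\begin{equation}\label{res}
h\int e^{-|v|/\mu}\omega(q+v)\,dv\lesssim R\,\omega(q).
\end{equation}
By Chebyshev's inequality, $\E\omega(Q)\ge\frac34\omega(-2)\gtrsim e^{-2c_0N}$.

Let $D=\sup_\eta\E[\omega(Q)\sum\ell_a^4]/\E\omega(Q)$, which is finite. Apply (\ref{stein2}) with $f=\omega$ and $j=3$, and bound the remainder by (\ref{alg}) and (\ref{shift}), with $H=h$ and $\Theta=CR\omega(q)$. Separating the event $\mathcal E$ that appears in (\ref{hoef}), we obtain
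\[
D\lesssim R(\beta\eps_dD)^{1/2}+R\beta\eps_d+Rh^2\beta(\beta\eps_dN)^{1/2}D+R\beta\eps_d\frac{\Pr(\mathcal E)^{1/2}}{\E\omega(Q)} .
\]
The last fraction is $O(\eps_d^{-1}e^{-c_1N/4})=O(1)$. The coefficient of $D$ is $O((h\beta)^{3/2}\Delta_d^{1/4})$, which is small. Therefore $D\lesssim R^2\beta\eps_d$, and so
\begin{equation}\label{mom}
\E[\Xi\,\omega(Q)]\lesssim R^2\eps_d\,\E\omega(Q).
\end{equation}

For $g=\omega$, condition (\ref{hyp}) holds with $H=h$ and $\Theta=R\omega(q)$, by (\ref{res}). Then (\ref{exp}), (\ref{size}), (\ref{shift}) and (\ref{mom}) give $|\partial_\tau\log\E\omega(Q_\tau)|\lesssim\Delta_d$. A weight remains a weight when $d$ increases, so integration from $\tau$ to infinity yields
\begin{equation}\label{gron}
\E\omega(Q_\tau)\lesssim\E\omega(G).
\end{equation}

Next, let $g'$ be supported in $[x-1/h,x+1/h]$, with $|g^{(i)}|\lesssim h^i$ for $1\le i\le8$. Take the weight with $\alpha=s'$ and $\kappa=s'x\le2h^2R$. Since $g'''$ is supported in an interval of length $2/h$ and $1/\mu\ge s'$, we have $\|\mathcal F^{(i)}(q)\|\lesssim h^{3+i}\omega(q)$ for $i\le4$. So (\ref{hyp}) holds for $g$ and for $g'/h$ with $\Theta=\omega(q)$, which saves a factor $R$. Thus $|\partial_\tau\E g(Q_\tau)|\lesssim\Delta_dR^{-1}\E\omega(G)$, and Lemma \ref{gauss}(b) gives
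\begin{equation}\label{smooth}
|\E g(Q_0)-\E g(G)|\lesssim\Delta\,\Fb(x).
\end{equation}
Bound the indicator of $]x,\infty[$ above and below by smooth steps of width $\delta/h$. By (\ref{smooth}) and Lemma \ref{gauss}(c), the relative error is $O(\delta^{-8}\Delta+\delta^{1/2})$. The choice $\delta=\Delta^{2/17}$ proves the bound $C\Delta^{1/17}$.

From now on $(\mathscr B)$ is assumed. Two constants $\theta_0,\theta_1\in\,]0,\frac15]$ will be fixed in Step 6.

\step{Step 4: a quadratic form in random signs.}
This step adapts the symmetrization of G\"otze (1979) and the multiplicative inequality of Bentkus and G\"otze (1999). Let $J,J'$ be disjoint sets with $M\ge1$ elements each. Let $\delta_e$, $e\in J\cup J'$, be i.i.d.\ copies of the product of $(\zeta_1-\zeta_2)/2$ with an independent Bernoulli variable of mean $\theta_0^2$. Let $\mathsf q$ be a multilinear quadratic form in independent random signs $\varsigma_e$, with coefficients determined by the $\delta_e$. Assume that the coefficient of $\varsigma_e\varsigma_{e'}$ is $\langle\delta_e,\delta_{e'}\rangle$ for $e\in J$, $e'\in J'$. Put
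\[
\chi(v)=\sup_{(a_e)\text{ real}}\Big|\E_\varsigma\exp\Big(iv\,\mathsf q(\varsigma)+i\sum_ea_e\varsigma_e\Big)\Big|,\qquad\mathsf m(v)=|v|+\frac1{|v|M}.
\]
We claim that, for any fixed $c'>0$,
\begin{gather}
\E\chi(v)\lesssim\mathsf m(v)^{18},\qquad\E\int_{c'M^{-1/2}}^1\chi(v)\frac{dv}v\lesssim\frac1M,\label{chi1}\\
\E\chi(v)\le\exp\{-c\min(1,v^2M^2)\}\quad\text{for }|v|\le c.\label{chi2}
\end{gather}
Cauchy--Schwarz in the signs of $J'$ gives
\begin{equation}\label{dec}
\chi(v)^2\le\E_\alpha\prod_{e\in J'}|\cos(2v\langle\delta_e,U\rangle)|,\qquad U=\sum_{e\in J}\alpha_e\delta_e,
\end{equation}
where the $\alpha_e$ are independent half-differences of two random signs.

For (\ref{chi1}) we may assume that $M$ is large. By $(\mathscr B)$, the support of $\delta_e$ contains $r=36$ linearly independent vectors. Choose small disjoint balls around them, so that every matrix $\mathsf B=(\langle y_i,y'_{i'}\rangle)$, with $y_i$ and $y_i'$ in the $i$th ball, has its singular values in $[c,C]$. Each ball has probability at least $c$. These constants are uniform in $u$, because $\pi_u$ dominates $\pi_0/2$ or $\pi_1/2$. For a suitable even $M_0\asymp M$, call the configuration \emph{good} if each of $J,J'$ has at least $3M_0$ vectors in each ball. This fails with probability $O(e^{-cM})$.

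Suppose that each of $J,J'$ has at least $M_0$ vectors in each ball, and group them into $M_0$ tuples with one vector per ball. By H\"older's inequality, (\ref{dec}) is at most $\E_\alpha\prod_i\cos^{M_0}(2v\langle y_i',U\rangle)$ for some tuple $(y_i')$ of $J'$. Let $\mathbf Z\in\mathbb Z^r$ have independent coordinates, each a sum of $M_0$ signs. The last expectation equals $\E_{\mathbf Z}\prod_{e\in J}\cos^2(v\langle\delta_e,\sum_i\mathbf Z_iy_i'\rangle)$. H\"older's inequality over the tuples of $J$ now gives, for some $\mathsf B$,
\begin{align*}
\chi(v)^2&\le\E\exp\{-M_0\operatorname{dist}(v\mathsf B\mathbf Z,\pi\mathbb Z^r)^2\}\\
&\lesssim M^{-r/2}\sum_{\mathbf i,\mathbf j\in\mathbb Z^r}\exp\{-c|\mathbf j|^2/M-cM|v\mathsf B\mathbf j-\pi\mathbf i|^2\}.
\end{align*}
Half of the exponent is at most $-c|\mathbf i|^2/(1+v^2M)$. Summing first over $\mathbf j$ and then over $\mathbf i$, we get
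\[
\chi(v)^2\lesssim M^{-r/2}\Big(1+\frac1{|v|\sqrt M}\Big)^r(1+|v|\sqrt M)^r\lesssim\mathsf m(v)^{36}.
\]
Since $\mathsf m(v)\ge M^{-1/2}$, the first bound in (\ref{chi1}) follows.

Let $\varsigma,\varsigma'$ be independent, and condition on the set where they agree and on the signs outside this set. Then $v\mathsf q(\varsigma)-v'\mathsf q(\varsigma')$ is $(v-v')$ times the restriction of $\mathsf q$ to this set, plus an affine function. In a good configuration, the set retains $M_0$ vectors of each of $J,J'$ in each ball, except with probability $O(e^{-cM})$. As $\chi\le1$, we deduce that
\[
\chi(v)\chi(v')\lesssim\mathsf m(v-v')^{16}.
\]
So two points of the level set $\{\chi>a\}$ are at distance at most $Ca^{-1/8}/M$ or at least $ca^{1/8}$. This set therefore has measure $O(a^{-1/4}/M)$ in $[0,1]$, whence $\int_0^1\chi^{1/2}\lesssim1/M$. Moreover $\chi(v)^{1/2}\lesssim v$ for $v\ge c'M^{-1/2}$. The other configurations contribute $O(e^{-cM}\log M)$, and the second bound in (\ref{chi1}) follows.

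If $|v|M\ge C$, then (\ref{chi2}) follows from (\ref{chi1}). Otherwise, note that $\langle U,\Sigma U\rangle\gtrsim M$ and $\|U\|^2\lesssim M$ hold together with probability at least $c$, by the Paley--Zygmund and Markov inequalities. On this event, $|2v\langle\delta_e,U\rangle|\lesssim|v|^{1/2}$ is small, so the product in (\ref{dec}) has conditional mean at most $e^{-cv^2M^2}$. This proves (\ref{chi2}).

\step{Step 5: decay of the characteristic function.}
For each odd $j<k$, choose $2\lceil\theta_1n_j\rceil$ observations in each of the samples $j$ and $j+1$. Match them into couples, with one member from each sample, and divide the couples into two equal halves. Matching the copies of Step 1 accordingly gives two sets $J_j,J_j'$, each of $M_j=2^d\lceil\theta_1n_j\rceil$ couples. Let $I$ be the set of all indices involved. It contains a fraction at most $2\theta_1+2/n_1$ of each sample, so the restriction of $W$ to $I$ satisfies
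\begin{equation}\label{WI}
|W_{II}|_1\lesssim\theta_1\beta+\eps .
\end{equation}
For $\mathcal S\subset I$, let $\psi(t,\mathcal S)=\sup|\E_{\mathcal S}e^{itQ}|$. Here $\E_{\mathcal S}$ integrates the coordinates in $\mathcal S$, and the supremum is over all values of norm at most 2 of the other coordinates. This quantity decreases as $\mathcal S$ grows. Let $\Psi(t)=\E\psi(t,\mathcal S)$, where $\mathcal S$ contains each point of $I$ independently with probability $\theta_0$.

For a couple $e=(a,a')$ contained in $\mathcal S$, put $\delta_e=(\zeta_a-\zeta_{a'})/2$, and exchange $\zeta_a$ and $\zeta_{a'}$ when $\varsigma_e=-1$. This preserves their law. For the other couples put $\delta_e=0$. Then $Q$ is a quadratic polynomial in the signs. For $e'=(b,b')$, the coefficient of $\varsigma_e\varsigma_{e'}$ is
\[
(w_{ab}-w_{a'b}-w_{ab'}+w_{a'b'})\langle\delta_e,\delta_{e'}\rangle .
\]
The between-sample entries in (\ref{v}) are additive in the two samples, so this coefficient vanishes when $e$ and $e'$ belong to different values of $j$. For $e\in J_j$ and $e'\in J_j'$, it equals $u_j\langle\delta_e,\delta_{e'}\rangle$, where
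\[
\gamma/n_j\lesssim u_jM_j\lesssim\beta,\qquad u_j\lesssim u_1\asymp\eps_d,\qquad\sum_j(u_jM_j)^2\gtrsim1 .
\]
The last bound uses the ordering of the $n_j$. Consequently $\Psi(t)\le\prod_j\E\chi_j(tu_j)$, with $\chi_j$ as in Step 4. By (\ref{chi2}),
\[
\Psi(t)\lesssim\exp\{-c\min(t^2,\beta^{-2})\}\;\E\chi_1(tu_1)\qquad\text{for }|t|\le c/\eps_d .
\]
We deduce that
\begin{gather}
\Psi(t)\lesssim(1+|t|)^{-9}\quad\text{for }|t|\le\eps_d^{-2/3},\label{psi1}\\
\int_{\eps^{-2/3}}^{c/\eps}\Psi(t)\frac{dt}t\lesssim\eps\quad\text{when }d=0.\label{psi2}
\end{gather}
For (\ref{psi1}), the exponential factor suffices if $|t|\le\beta^{-2}$, and otherwise $\mathsf m(tu_1)\lesssim|t|^{-1/2}$. For (\ref{psi2}), the exponential factor suffices if $\beta\le\eps^{1/3}$. Otherwise this factor is $O(\beta)$ and $tu_1\gtrsim M_1^{-1/2}$, so (\ref{chi1}) gives the bound $O(\beta/M_1)=O(\eps)$.

\step{Step 6: the decay survives exponential tilting.}
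Fix the coordinates outside $I$, and possibly one coordinate $b$ of $I$, at values of norm at most 2. Let $\E'$ integrate the remaining, \emph{free}, coordinates. We claim that, for $z=s+it$ and every polynomial $p$ of degree at most four,
\begin{equation}\label{tilt}
|\E'[p\,e^{zQ}]|\lesssim\Psi(t)\,\E'[|p|\,e^{sQ}].
\end{equation}
We use a random-cluster coupling of the kind introduced by Edwards and Sokal (1988). Write
\[
\exp\{sw_{aa'}\langle\zeta_a,\zeta_{a'}\rangle+4s|w_{aa'}|\}=1+o_{aa'},
\]
so that $o_{aa'}\ge0$ and $\sum_{a'}o_{aa'}\lesssim1$. Draw $\zeta$ from the law tilted by $e^{sQ}$. Given $\zeta$, join each pair of indices $\{a,a'\}$ independently with odds $o_{aa'}$, and give each index an independent uniform label in $\{1,\dots,5\}$. Given the graph and the labels, $\zeta$ has density proportional to the product of the $o_{aa'}$ over the edges. So the free isolated coordinates are i.i.d.\ with law $\pi_u$, and independent of the others.

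Let $\mathcal S_i$ be the set of free isolated indices with label $i$. Each monomial of $p$ misses one of these five sets. Hence $p=\sum_ip_i$ with $p_i=\E_{\mathcal S_i}\prod_{i'<i}(1-\E_{\mathcal S_{i'}})p$. The function $p_i$ does not depend on the coordinates in $\mathcal S_i$, and its conditional $L^1$ norm is at most 16 times that of $p$. Writing $\widetilde\E$ for the joint expectation, we get
\[
|\widetilde\E[pe^{itQ}]|\le16\sum_i\widetilde\E\big[|p|\,\psi(t,\mathcal S_i)\big].
\]

It remains to bound $\widetilde\E[\psi(t,\mathcal S_i)\mid\zeta]$, which we do by a thinning argument as in Liggett et al (1997). For a free index $a$, condition on $\zeta$, on the edges that avoid $a$, and on $\mathcal S_i\setminus\{a\}$. The edges at $a$ remain independent, with odds at most $\frac54o_{aa'}$, because $a'\notin\mathcal S_i$ has probability at least $\frac45$ whatever the edges are. So $a\in\mathcal S_i$ with conditional probability at least $\frac15\exp(-\frac54\sum_{a'}o_{aa'})$. This is bounded below by a constant, which we take as $\theta_0$. Given $\zeta$, the set $\mathcal S_i$ thus stochastically contains $\mathcal S\setminus\{b\}$. Since $\E\psi(t,\mathcal S\setminus\{b\})\le\Psi(t)/(1-\theta_0)$, (\ref{tilt}) follows.

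The mean of $e^{sQ}$ may be far larger than $e^{\Lambda(s)}$, so we need a truncation. Let $\kappa=c_0N$ and
\[
\mathcal G=\big\{\E[e^{4sQ}\mid\zeta_a,\ a\notin I]\le e^\kappa\big\}.
\]
Write $Q=Q^{\rm out}+\sum_{a\in I}\langle\zeta_a,L_a^{\rm out}\rangle+Q^{\rm in}$, where $Q^{\rm in}$ involves only coordinates in $I$, and $Q^{\rm out}$, $L_a^{\rm out}$ involve none. By (\ref{WI}), we can fix $\theta_1$ so that (\ref{HW}) applies to $8sQ^{\rm in}$. By Cauchy--Schwarz and Hoeffding's lemma, the logarithm of the conditional expectation is then at most
\[
4sQ^{\rm out}+Cs^2\sum_{a\in I}\|L_a^{\rm out}\|^2+Cs^2=Q_B(\zeta)+O(s^2),
\]
for a matrix $B$ with $|B|_1\lesssim1$ and $\|B\|_F\lesssim s$. Another use of (\ref{HW}) gives $\Pr(\mathcal G^c)\le e^{-cN}$. By Lemma \ref{gauss}(a) and the properties of $N$, for every fixed $C$,
\begin{equation}\label{negl}
\eps_d^{-C}\Pr(\mathcal G^c)^{1/2}\lesssim\eps_d\,\Fb(x).
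\end{equation}
The weight with parameters $\alpha=s$ and $\kappa$ satisfies
\begin{equation}\label{cut}
e^\kappa\omega(q)\le e^{sq}\le2e^\kappa\omega(q)+e^{2sq-\kappa}.
\end{equation}
Apply (\ref{mom}) and (\ref{gron}) to the first term on the right, and Cauchy--Schwarz with (\ref{hoef}) to the second. This gives
\begin{equation}\label{mgf}
\E[\Xi\,e^{sQ};\mathcal G]\lesssim R^2\eps_d\,e^{\Lambda(s)},\qquad\text{and hence}\qquad\E[e^{sQ};\mathcal G]\lesssim e^{\Lambda(s)}.
\end{equation}

\step{Step 7: conclusion.}
Let $g_1$ be the distribution function of $\mathcal N(x,\eps)$, and recall that $h\lesssim\eps^{-1/3}$. Let $g_0$ be a smooth step from 0 to 1 on $[x-1/h,x+1/h]$, plus a bounded multiple of a smooth bump on the same interval. Both are rescalings of fixed profiles, so (\ref{smooth}) applies to $g_0$. Put $g=g_1-g_0$ and $\tilde g(z)=\int g(q)e^{-zq}dq$, and choose the multiple so that $\tilde g(s)=0$.

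For $z=s+it$, we then have $|\tilde g(z)|\lesssim e^{-sx}h^{-1}\min(1,|t|/h)$. For $|t|\ge\eps^{-2/3}$, the smoothness of $g_0$ and $g_1$ gives $|\tilde g(z)|\lesssim e^{-sx}|t|^{-10}$. With (\ref{psi1}) and $R_z\le|z|/|t|$, it follows that, for all $t$,
\[
|\tilde g(z)|\,R_z\,\Psi(t)\lesssim e^{-sx}h^{-1}(1+|t|)^{-9}.
\]

We use (\ref{exp}) for this $g$. Its derivatives satisfy $|g^{(i)}|\lesssim\eps^{-i/2}$, so the event $\mathcal G^c$ contributes $O(\eps_d\Fb(x))$ by (\ref{size}), (\ref{shift}), (\ref{hoef}) and (\ref{negl}). On $\mathcal G$, linearity in $g$ gives
\[
\Pi_b^g(\zeta,q)=\frac1{2\pi}\int\tilde g(z)\,p_{b,z}(\zeta)\,e^{zq}\,dt,
\]
where $p_{b,z}$ is the integrand for the test function $e^{zq}$, evaluated at $q=0$. For this test function, (\ref{hyp}) holds at $q=0$ with $\Theta=R_z$ and $H=h(1+|t|)$. We apply (\ref{tilt}) for each $b$, then $e^{sQ^b}\lesssim e^{sQ}$, then (\ref{size}) and (\ref{mgf}). The contribution of $\mathcal G$ is at most
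\[
C\int|\tilde g(z)|R_z\Psi(t)\,h^3(1+|t|)^7dt\;\E[\Xi e^{sQ};\mathcal G]\lesssim\eps_dh^2R^2\mathcal M\lesssim\Delta_d\,\Fb(x).
\]
Integrating over $\tau$ and adding (\ref{smooth}) for $g_0$, we obtain
\begin{equation}\label{g1}
|\E g_1(Q_0)-\E g_1(G)|\lesssim\Delta\,\Fb(x).
\end{equation}

It remains to replace $g_1$ by the indicator. Take $\tau=0$, and put
\[
\varphi(v)=e^{-sv}\big(\mathbf 1\{v>0\}-g_1(x+v)\big),\qquad\nu(\cdot)=\E[e^{s(Q-x)};\ \mathcal G,\ Q-x\in\cdot\,].
\]
The function $\varphi$ has total variation $O(1)$, and
\[
|\hat\varphi(t)|=|1-e^{\eps z^2/2}|/|z|\lesssim\min(\eps|z|,1/|t|).
\]
By (\ref{tilt}) and (\ref{mgf}), $|\hat\nu(t)|\lesssim\mathcal M\Psi(t)$. Let $T=c/\eps$. Let $\varphi_T$ be the convolution of $\varphi$ with a probability density that has first absolute moment $O(1/T)$ and Fourier transform supported in $[-T,T]$. By (\ref{psi1}) and (\ref{psi2}), $|\int\varphi_T\,d\nu|\lesssim\eps h\mathcal M$. The same bounds and Esseen's concentration inequality give
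\[
\int|\varphi-\varphi_T|\,d\nu\lesssim\sup_v\nu([v,v+1/T])\lesssim\frac1T\int_{-T}^T|\hat\nu(t)|\,dt\lesssim\eps\mathcal M .
\]
Hence $|\Pr(Q_0>x)-\E g_1(Q_0)|\lesssim\eps h\mathcal M+\Pr(\mathcal G^c)\lesssim\Delta\Fb(x)$.

For $G$, the tilted characteristic function has modulus at most $\prod_i(1+t^2\mu_i^2/4)^{-1/4}$. For each $p\le8$, the factors coming from $\lambda_p$ have product at most $(1+ct^2)^{-1/4}$, so the whole product is $O((1+|t|)^{-4})$. Parseval's formula gives $|\Fb(x)-\E g_1(G)|\lesssim\eps h\mathcal M$. Together with (\ref{g1}), this proves the theorem.\hfill$\Box$

\begin{cor}\label{kol}
(i) For all $k$ and all sample sizes, the Kolmogorov distance between $n\widehat T_n$ and $S_n$ is $O(\eps^{1/17})$. Under $(\mathscr B)$ it is $O(\eps)$.

(ii) Let $G^\circ$ be $G$ with every $V_{p,j}$ replaced by 1. Under $(\mathscr B)$, with constants that also depend on $k$,
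\[
\frac{\Pr(Q>x)}{\Pr(G^\circ>x)}=1+O\Big(\frac{1+x^3}{n_1}\Big)\qquad\text{for }n_1\ge C,\quad0\le x\le c\,n_1^{1/3}.
\]
\end{cor}
\noindent\textit{Proof.} (i) We may assume that $\eps$ is small. Since $\Fb(x)\lesssim e^{-x/2}$, the product $(1+y)^3\Fb(x)$ is bounded, and Theorem \ref{main} gives the claim wherever $\Delta\le c$. At the point where $\Delta=c$, both tails are $O(\eps)$, and monotonicity covers larger $x$.

(ii) The difference $G-G^\circ$ is the part of $G$ that comes from the negative $\mu_i$. It is centered and independent of $G^\circ$, with variance and coefficients $O(1/n_1)$. Here $s\lesssim1$, so $|\E e^{z(G-G^\circ)}-1|\lesssim|z|^2/n_1$. As in Step 7, $|\E e^{zG^\circ}|\lesssim e^{\Lambda(s)}(1+|t|)^{-4}$. Laplace inversion gives $|\Fb(x)-\Pr(G^\circ>x)|\lesssim\mathcal M/n_1\lesssim(1+x)\Fb(x)/n_1$. We conclude by Theorem \ref{main} and (\ref{explicit}).\hfill$\Box$

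\begin{rmk}
Corollary \ref{kol}(i) contains Theorem 1 of Balogoun et al (2018). Under their assumptions, $\eps\to0$, $V_{p,j}\to1$ and each $P_j$ converges, so $S_n$ tends in law to their limit.
\end{rmk}
\begin{rmk}
For equal sizes, Chernoff's bound gives $\Fb(x)\le\exp\{-c\min(x^2,x\sqrt k)\}$. The upper $\alpha$-quantile of $S_n$ therefore yields a test of size $\alpha(1+o(1))$ as soon as
\[
\log(1/\alpha)=o\big(\{n\min(k,n/k)\}^{1/3}\big).
\]
This quantile involves the true $\lambda_p$. The effect of estimating them is not studied here.
\end{rmk}

\section{Sharpness}
\noindent In this section $Q=n\widehat T_n/\sigma_n$ again, and $\kappa_3=\E\widetilde K(X,X')^3=\|\E\xi^{\otimes3}\|^2$. Part (ii) below shows that, for equal sizes, the order $\eps(1+x^3)$ is attained up to $x\asymp\sqrt k$. This is the whole range of Theorem \ref{main} when $n_1=O(k)$. Part (iii) shows that the range $x=o(\eps^{-1/3})$ cannot be enlarged in the remaining case either. We do not claim that the rate is optimal for every choice of unequal sizes.

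\begin{thm}
(i) Let $\kappa_3>0$. Along any sequence of values of $k$ and of sample sizes with $n\to\infty$, the Kolmogorov distance between $n\widehat T_n$ and $S_n$ tends to zero if, and only if, $n_1\sqrt{k_*}\to\infty$.

(ii) Let $\kappa_3>0$, assume $(\mathscr B)$, and let the $k\ge3$ samples have equal sizes. There is a constant $x_0$ such that
\[
\sup_{v\le x}\left|\frac{\Pr(Q>v)}{\Fb(v)}-1\right|\ge c\,\eps x^3\qquad\text{for }x_0\le x\le\min(x_0\sqrt k,\,c\,\eps^{-1/3}).
\]
In particular, for large $n$ the Kolmogorov distance is of exact order $\sqrt k/n$.

(iii) Let $K(x,x')=xx'$ on $\{0,1\}$, and let $\mathbb P$ be a nondegenerate Bernoulli law with mean different from $\frac12$. Let the $k\ge3$ samples have equal sizes, with $n_1/k\to\infty$. If $x=a\eps^{-1/3}$ for a fixed $a>0$, then $\liminf\Pr(Q>x)/\Fb(x)>1$.
\end{thm}
\noindent\textit{Proof.} Only triangles and triple edges contribute to $\E Q^3$, and the triangles contribute the same amount to $\E G^3$. Hence
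\begin{equation}\label{third}
\E Q^3-\E G^3=\frac{\kappa_3}2\sum_{a,b}w_{ab}^3 .
\end{equation}

(i) Sufficiency is Corollary \ref{kol}(i). Suppose that $n_1$ and $k_*$ stay bounded along a subsequence. The entries within the first sample are then bounded below, while the negative entries are $O(1/n)$ and contribute $O(1/n)$ to (\ref{third}). So (\ref{third}) stays away from zero. As $Q$ and $G$ have uniformly bounded fourth moments, their Kolmogorov distance cannot tend to zero.

(ii) Each row of $W$ has $n_1-1$ entries equal to some $w\asymp\eps$, and $n-n_1$ entries equal to $-w(n_1-1)/(n-n_1)$. For $k\ge3$, (\ref{third}) is therefore of order $\eps$.

Let $0<s\le c\min(\sqrt k,\eps^{-1/3})$ now be a free parameter, so that $R\le2$, and use (\ref{exp}) with $g(q)=e^{sq}$. By (\ref{mom}), (\ref{cut}) and (\ref{HW}), $\E[\Xi e^{sQ_\tau}]\lesssim\eps_d\E e^{sQ_\tau}$. Take $H=s$ in Step 2. Every term other than the first one in (\ref{three}) is bounded, after summation over $b$, by $Cs^4\beta\,\Xi e^{sQ_\tau}$. In that first term, $m(Q^b)=(1+O(s\beta))e^{sQ_\tau}m(0)$, and $\|m(0)-s^3\langle\eta,\eta_1\rangle W_d\|_F\lesssim s^4\beta$. Thus
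\[
\partial_\tau\log\E e^{sQ_\tau}=a(\tau)s^3+O(\eps_d\beta s^4),
\]
where $a(\tau)=O(\eps_d)$ does not depend on $s$. Integrate over $\tau$, using (\ref{HW}) for uniform integrability, and identify the coefficient of $s^3$ by letting $s\to0$. We get
\[
\log\E e^{sQ}-\Lambda(s)=\frac{s^3}6(\E Q^3-\E G^3)+O(\eps\beta s^4).
\]
So there are constants $s_0,c_2>0$ such that, for $s\le\min(s_0\sqrt k,c\eps^{-1/3})$,
\[
\int se^{sv}\{\Pr(Q>v)-\Fb(v)\}\,dv\ge c_2\,\eps s^3e^{\Lambda(s)},
\]
and both tails are at most $e^{Cs^2-2sv}$.

Take $s\ge s_0$ and $x=C_1s$ with $C_1$ large. Let $x_1\asymp\eps^{-1/3}$ be the end of the range of Theorem \ref{main}. By that theorem, the interval $[x,x_1]$ contributes $O(\eps C_1^3s^3e^{-(C_1-C)s_0^2})$ to the integral. The half-line beyond $x_1$ contributes at most $e^{-s_0x_1/2}$. Each of these is less than $c_2\eps s^3/3$ if $C_1$ is large and $x\le c\eps^{-1/3}$ with $c$ small. The part $v\le x$ is at most $e^{\Lambda(s)}$ times the supremum in (ii). This proves the bound, with $x_0=C_1s_0$. The last assertion follows from $\Fb(x_0)\gtrsim1$ and Corollary \ref{kol}(i).

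(iii) Constants may now depend on $a$. Let $a_3\ne0$ be the skewness of $\mathbb P$, and let $Z_j$ be the standardized number of successes in sample $j$. For $z\in\mathbb R^k$, let $z^\circ$ be its projection orthogonal to the constants. A standardized observation satisfies $\xi^2=1+a_3\xi$, so (\ref{v}) shows that $\{Q>x\}=\{Z\in\mathcal D\}$, where
\[
\mathcal D=\{z:\|z^\circ\|^2+e(z)>k\varrho\},\qquad|e(z)|\lesssim\frac{k+\|z\|^2}{n_1}+\frac{|\sum z_j|}{\sqrt{n_1}},
\]
and $k\varrho-(k-1)\asymp x\sqrt k$. Thus $\varrho\to\infty$ and $k\varrho^3\asymp n_1$.

Likewise $\{G>x\}=\{\|Y^\circ\|^2+e'>k\varrho\}$, where $Y$ is standard normal in $\mathbb R^k$, and $e'$ is an independent multiple of a centered chi-square variable, with variance $O(k/n_1)$. The hazard rate of $\chi^2_{k-1}$ is at most $\frac12$. Hence $\Fb(x)\sim\Pr(\mathcal E)$, where $\mathcal E=\{\|Y^\circ\|^2>k\varrho\}$.

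Round each $Y_j$ at random, independently and without bias, to one of the two nearest points of the lattice that carries $Z_j$. Call the result $Z'$. By Stirling's formula, for lattice points with $\max|z_j|=o(\sqrt{n_1})$,
\[
\log\frac{\Pr(Z=z)}{\Pr(Z'=z)}=\frac{a_3}{6\sqrt{n_1}}\sum_j(z_j^3-3z_j)+O\Big(\frac{k+\sum z_j^4}{n_1}\Big).
\]
Condition on $\mathcal E$. The excess $\|Y^\circ\|^2-k\varrho$ is tight and has density at most $\frac12$. The direction of $Y^\circ$ is uniform, $\sum Y_j=O_P(\sqrt k)$, and $\sum Y_j^4=O_P(k\varrho^2)=o_P(n_1)$. Rounding changes $\|Y^\circ\|^2$ and $n_1^{-1/2}\sum Y_j^3$ by $o_P(1)$. So $Z'\in\mathcal D$ with probability tending to one, and the likelihood ratio at $Z'$ is $\exp\{\Upsilon+o_P(1)\}$, where
\[
\Upsilon=\frac{a_3}{6\sqrt{n_1}}\sum_j(Y_j^\circ)^3 .
\]
Without conditioning, $\sum(Y_j^\circ)^3$ has variance $6(k-1)(k-2)/k\asymp k$. By Gaussian hypercontractivity and the Paley--Zygmund inequality, $k|\sum(Y^\circ_j)^3|/\|Y^\circ\|^3$ is tight and exceeds $c$ with probability at least $c$. Since $k\varrho^3\asymp n_1$, the same holds for $|\Upsilon|$ given $\mathcal E$. Moreover $\Upsilon$ is symmetric. For $L$ large we conclude that
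\[
\liminf\frac{\Pr(Q>x)}{\Fb(x)}\ge\liminf\E[\cosh\Upsilon;\,|\Upsilon|\le L\mid\mathcal E]>1.\qquad\Box
\]

\end{document}
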